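# Cutting Planes from Disjunctions with Any Number of Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bonami, Conforti, Cornuéjols, Molinaro and Zambelli used minimally dependent sets of constraints to describe the closed convex hull of a polyhedron in $\mathbb R^n$ intersected with a union of two halfspaces. We extend their description to $k\ge2$ polyhedral terms, each meeting the polyhedron, and we determine how many constraints the cuts need. Even when some terms miss the polyhedron, subsystems of $(k-1)n$ constraints determine the hull. This number is best possible for every irredundant disjunction of $k$ halfspaces that does not cover $\mathbb R^n$. For a locally finite union $S$ of polyhedra with affine hull $\mathbb R^n$ and finite Helly number $h(S)$, subsystems of $h(S)-n$ constraints determine the convex hull.

**Keywords:** polyhedron, multi-term disjunction, convex hull, cutting plane, Helly number

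## 1 Introduction

Let $P=\{x\in\mathbb R^n: Ax\le b\}$ have rows $a_ix\le b_i$, $i\in[m]$, and impose the disjunction $\bigvee_{t=1}^k (C^tx\le d^t)$, where $k\geq 2$ and each term is a finite system of inequalities. Put
$$P_t=P\cap\{C^tx\le d^t\},\qquad H=\overline{\mathrm{conv}}(P_1\cup\dots\cup P_k).$$
For $I\subseteq[m]$, the sets $P(I)$ and $H(I)$ are defined in the same way from the rows in $I$ alone. Bonami, Conforti, Cornuéjols, Molinaro and Zambelli [8] described $H$ in the original variables for two terms of one inequality each. We extend their theorem to all $k$, with bounds on the supports of the cuts, and show that these bounds are attained.

A *multiplier* is a tuple $\omega=(u^t,v^t)_{t\in[k]}$ of nonnegative row vectors such that $\alpha=u^tA+v^tC^t$ does not depend on $t$. Its *cut* is
$$\alpha x\le\beta,\qquad\text{where } \beta=\max_t\beta_t \text{ and } \beta_t=u^tb+v^td^t. \tag{1}$$
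We write $I_t$ for the support of $u^t$, and say that the cut *uses* the rows in $I_1\cup\dots\cup I_k$. The starting point is Balas's disjunctive principle [3].

**Lemma 1.** *The cut (1) is valid for $H(I_1\cup\dots\cup I_k)$, and hence for $H$.*

*Proof.* The rows in $I_t$ and the system $C^tx\le d^t$ imply $\alpha x\le\beta_t\le\beta$. $\square$

Call finite families of vectors $X_1,\dots,X_k$ *minimally concurrent* if their spans share a nonzero vector, and deleting any one vector from any one family destroys this property. Let $\mathcal W$ be the set of multipliers such that:

(i) $v^t\ne0$ for every $t$;

(ii) for every $t$, the rows of $A$ and $C^t$ with a positive coefficient in $(u^t,v^t)$ are linearly independent;

(iii) $X_1,\dots,X_k$ are minimally concurrent, where $X_t$ consists of the corresponding rows of $(A,b)$ and $(C^t,d^t)$, together with the vector $(0,1)$ if $\beta_t<\beta$.

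**Theorem 2.** *Assume that $P_1,\dots,P_k$ are nonempty. Then $\mathcal W$ is finite up to positive scaling, and $H$ is described by $Ax\le b$ and the cuts (1) with $\omega\in\mathcal W$.*

*Moreover, for each $\omega\in\mathcal W$ we have $|I_t|\le n-1$ for all $t$, and there are nonnegative integers $\delta_1,\dots,\delta_k$ with sum $n$ such that*
$$\Big|\bigcap_{t\in T}I_t\Big|+\sum_{t\in T}\delta_t\le n\qquad\text{for every nonempty }T\subseteq[k]. \tag{2}$$
*In particular, no row belongs to all the $I_t$, and $\sum_t|I_t|\le kn-\max\{k,n\}$.*

For two terms of one inequality each, $\mathcal W$ corresponds to a subset of the list $\mathcal W^a\cup\mathcal W^b$ of [8], so Theorem 2 contains the main theorem of that paper (see Section 3). As in [8], some cuts in the list may be redundant. However, every pattern of supports satisfying (2) with all $\delta_t$ positive is forced by a facet of some instance (Proposition 10).

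Theorem 2 has the following consequence, in which terms may be empty.

**Corollary 3.** *$H$ is the intersection of the sets $H(I)$ with $|I|\le(k-1)n$.*

*Proof.* Given $\bar x\notin H$, we need such an $I$ with $\bar x\notin H(I)$. One row suffices if $\bar x\notin P$, so let $\bar x\in P$. If $P_t$ is empty, Helly's theorem gives an infeasible subsystem of at most $n+1$ of its inequalities. At least one of them belongs to $C^tx\le d^t$, so $n$ rows of $A$ suffice to keep term $t$ empty.

Suppose that exactly $\nu\ge2$ terms are nonempty. Theorem 2, applied to these terms, gives a violated cut that uses at most $(\nu-1)n$ rows. Add $n$ rows for each of the other $k-\nu$ terms.

Otherwise we may assume that $P_2,\dots,P_k$ are empty. The at most $(k-1)n$ rows that keep them empty give $H(I)\subseteq\{C^1x\le d^1\}$. This set does not contain $\bar x$, because $\bar x\in P\setminus P_1$. $\square$

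Andersen, Cornuéjols and Li [1] proved that bases of $A$ suffice for split disjunctions, and they extended this to general two-term disjunctions by admitting dependent subsystems. We claim no novelty for the case $k=2$ of Corollary 3. For more terms, Dash, Günlük and Molinaro [11] showed that bases do not suffice for cross cuts, and Balas and Kis [4] and Balas and Serra [5] characterized the cuts that do come from a basis. Kim, Tawarmalani and Richard [14] studied the hull of a multi-term relaxation of a single tableau. The next theorem gives the exact number of rows needed when the terms are halfspaces.

For a disjunction $\bigvee_t(c^tx\le d_t)$, write $\gamma_t(x)=c^tx-d_t$ and
$$Q_t=\{x:\gamma_t(x)=0,\ \gamma_{t'}(x)>0\text{ for all }t'\ne t\}.$$
The disjunction is *irredundant* if every $Q_t$ is nonempty. Any disjunction of halfspaces that does not cover $\mathbb R^n$ becomes irredundant once its superfluous terms are deleted. A system $Ax\le b$ is *irreducible* if some point of $P\setminus H$ lies in $H(I)$ for every proper subset $I$ of $[m]$.

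**Theorem 4.** *Fix any irredundant disjunction of $k\ge2$ halfspaces in $\mathbb R^n$.*

*(a) There is an irreducible system with $(k-1)n$ rows.*

*(b) Suppose that some hyperplane meets every $Q_t$, as is the case when $k\le n$. Then there is an irreducible system with $kn-\max\{k,n\}$ rows for which every $P_t$ is nonempty.*

*(c) Suppose that the hyperplanes $\gamma_t=0$ have a common point. Then the hypothesis of (b) holds. For every $\tau\in(0,1)$, one can choose the system in (b) and an affine function $\varphi$ so that $\max_P\varphi<1$ and $\max_H\varphi=0$, while a point with $\varphi=1-\tau$ lies in $H(I)$ for every proper subset $I$.*

In case (c), allowing one row fewer than Theorem 2 does can therefore leave almost the entire gap between $P$ and $H$ open.

Our last theorem admits infinitely many terms. A set $S\subseteq\mathbb R^n$ is *locally polyhedral* if it meets every polytope in a finite union of polytopes. Its *Helly number* $h(S)$ is the least $h$ such that every finite family of convex sets with no common point in $S$ has a subfamily of at most $h$ sets with no common point in $S$. Hoffman [12] and Averkov and Weismantel [2] showed that $h(\mathbb Z^p\times\mathbb R^q)=2^p(q+1)$.

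**Theorem 5.** *Let $S$ be locally polyhedral, with affine hull $\mathbb R^n$ and $h(S)<\infty$. For every system $Ax\le b$,*
$$\mathrm{conv}(P\cap S)=\bigcap_{|I|\le h(S)-n}\mathrm{conv}(P(I)\cap S).$$
*For $S=\mathbb Z^p\times\mathbb R^q$ with $q\ge1$ and $n=p+q$, the bound $2^p(q+1)-n$ cannot be lowered.*

By comparison, preserving the optimal value of a prescribed linear objective over $P\cap S$ takes $h(S)-1$ rows in the worst case [2, Proposition 1.2]. Describing the whole hull thus takes $n-1$ fewer rows per subsystem. For $p=1$ the bound is $n$, as for split cuts. For $S=\mathbb Z^2$ it is the known fact that pairs of rows suffice [6, Theorem B.1].

Following [8], we treat cones before polyhedra.

## 2 The Conic Case

For finite families $X_1,\dots,X_k$ in a vector space of dimension $N$, let $L$ be the linear space of all tuples $(g,\mu^1,\dots,\mu^k)$ satisfying
$$g=\sum_{a\in X_t}\mu^t_a\,a\qquad(t\in[k]). \tag{3}$$

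**Fact 6.** *The families are minimally concurrent if and only if $L$ is spanned by one tuple in which $g$ and all the $\mu^t_a$ are nonzero. In that case each $X_t$ is linearly independent, the spans intersect in a line, and $\sum_t|X_t|\le(k-1)N+1$.*

*Proof.* If $L$ is spanned by such a tuple, every solution of (3) with a zero coefficient has $g=0$. So the families are minimally concurrent.

Conversely, suppose that they are minimally concurrent. Each $X_t$ is independent, since otherwise a vector could be deleted without changing its span. Every nonzero element of $L$ therefore has $g\ne0$, and by minimality it has no zero coefficient. This forces $\dim L=1$.

Finally, (3) consists of $kN$ equations in $N+\sum_t|X_t|$ unknowns, so $1\ge N+\sum_t|X_t|-kN$. $\square$

Now let $Y_1,\dots,Y_k$ be finite families of linear functions on a finite-dimensional space. An inequality $gx\le0$ is valid for all the cones $\{x: ax\le0\text{ for }a\in Y_t\}$ exactly when $g\in\bigcap_t\mathrm{cone}(Y_t)$. The next lemma says that minimally concurrent subfamilies supply all the inequalities needed.

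**Lemma 7.** *Suppose that some element of $\bigcap_t\mathrm{cone}(Y_t)$ is positive at a point $y$. Then there are minimally concurrent subfamilies $X_t\subseteq Y_t$ and a solution of (3) with $gy>0$ and all coefficients positive.*

*Proof.* Consider the nonnegative solutions of (3) for $Y_1,\dots,Y_k$ that have $gy=1$. Choose one with the fewest positive coefficients, and let $X_t$ be the support of $\mu^t$.

If the space $L$ of these families had dimension at least two, it would contain a nonzero element with $gy=0$. Some coefficient of that element is nonzero. Adding a suitable multiple of it to our solution would make one more coefficient zero and keep all of them nonnegative, a contradiction. So $\dim L=1$, and Fact 6 applies. $\square$

## 3 The Case of Polyhedra

*Proof of Theorem 2.* For $\omega\in\mathcal W$, conditions (i) and (ii) give $\alpha\ne0$. The vector $g=(\alpha,\beta)$ and the positive entries of $u^t$, $v^t$ and $\beta-\beta_t$ form a solution of (3). By Fact 6, the families $X_t$ determine $\omega$ up to scaling. This proves finiteness, and Lemma 1 gives validity.

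Let $\bar x\in P\setminus H$, and take an inequality $\pi x\le\pi_0$ that is valid for $H$ and violated by $\bar x$. Each linear program $\max\{\pi x:x\in P_t\}$ is feasible and has value at most $\pi_0$. It therefore has an optimal dual solution supported on linearly independent rows of $A$ and $C^t$. Let $Y_t$ consist of these rows, augmented by their right-hand sides, together with $(0,1)$. Then $(\pi,\pi_0)$ lies in every $\mathrm{cone}(Y_t)$ and is positive at $y=(\bar x,-1)$.

Apply Lemma 7 to obtain families $X_t$ and a vector $g=(\alpha,g_0)$ with $\alpha\bar x>g_0$. The coefficients of the augmented rows form a multiplier $\omega$, which satisfies (ii) by the choice of $Y_t$. The vectors $(a_i,b_i)$ and $(0,1)$ are nonpositive at $y$. Each $X_t$ must therefore contain a row of $(C^t,d^t)$, which is (i). In particular $\alpha\ne0$.

The coefficient of $(0,1)$ in term $t$ is $g_0-\beta_t\ge0$. It cannot be positive for every $t$, because the spans of the $X_t$ would then share the two independent vectors $g$ and $(0,1)$. Hence $g_0=\beta$, and the $X_t$ are the families in (iii). So $\omega\in\mathcal W$, and its cut is violated by $\bar x$.

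It remains to prove the bounds for an arbitrary $\omega\in\mathcal W$. Conditions (i) and (ii) give $|I_t|\le n-1$. The spans of the $X_t$ intersect in the line through $g=(\alpha,\beta)$, so
$$X_1^\perp+\dots+X_k^\perp=g^\perp .$$
This space has dimension $n$. Choose a basis of it consisting of $\delta_t$ vectors from $X_t^\perp$ for each $t$.

Let $T\subseteq[k]$ be nonempty and put $J=\bigcap_{t\in T}I_t$. The vectors $(a_i,b_i)$, $i\in J$, together with $g$, are linearly independent. Indeed, for $t\in T$ the family $X_t$ is independent, and the expansion of $g$ in it involves a row of $(C^t,d^t)$. These $|J|+1$ vectors lie in the span of $X_t$ for every $t\in T$. They are thus orthogonal to $\sum_{t\in T}\delta_t$ independent vectors of $\mathbb R^{n+1}$, which proves (2).

Taking $T=[k]$ gives $\bigcap_tI_t=\emptyset$. Summing (2) over singletons gives $\sum_t|I_t|\le kn-n$, and $|I_t|\le n-1$ gives $\sum_t|I_t|\le kn-k$. $\square$

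To recover the theorem of [8], take two terms of one inequality each and $\omega\in\mathcal W$. Since $I_1\cap I_2=\emptyset$, the vector $w=u^1-u^2$ has $w^+=u^1$ and $w^-=u^2$. By Fact 6, the disjoint union of $X_1$ and $X_2$ is minimally dependent. If $\beta_1=\beta_2$, this says that $(w,v^1,v^2)\in\mathcal W^b$. Otherwise $(0,1)$ occurs exactly once. Deleting it and dropping the last coordinate leaves a minimally dependent family, so $(w,v^1,v^2)\in\mathcal W^a$. In both cases (1) is the cut of [8].

## 4 Tightness

In this section the terms are halfspaces $\gamma_t\le0$, and we write the rows as $s_i\ge0$, where $s_i(x)=b_i-a_ix$. We use the following elementary fact.

**Fact 8.** *Let $F$ be an $(n-1)$-dimensional convex subset of a hyperplane $\{\varphi=0\}$, let $p$ be in its relative interior, and let $\varphi(z)>0$. Then $\mathrm{conv}(F\cup\{z\})$ contains every point with $\varphi\ge0$ that is sufficiently close to $p$.*

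*Proof of Theorem 4.* (a) Choose $p_t\in Q_t$ for each $t$. For $t\ge2$, extend $\gamma_t$ to a basis $\gamma_t,\ell_{t1},\dots,\ell_{t,n-1}$ of the affine functions vanishing at $p_t$, and put $\ell_{tn}=-\sum_{i<n}\ell_{ti}$. Multiply the $\ell_{ti}$ by a small positive constant, so that $\gamma_t+\ell_{ti}$ is positive at $p_{t'}$ for all $t'\ne t$. For small $\eta>0$, take the system
$$\gamma_t+\ell_{ti}\ge\eta\qquad(2\le t\le k,\ i\in[n]).$$
Averaging over $i$ gives $\gamma_t\ge\eta$ on $P$. So $P_2,\dots,P_k$ are empty, and $\gamma_1\le0$ is valid for $H$. The point $p_1$ is interior to $P$, so $P_1$ contains an $(n-1)$-dimensional ball $F\subseteq\{\gamma_1=0\}$ centered at $p_1$.

Define $z_{ti}$ by the equations $\gamma_t=0$ and $\ell_{tj}=\eta$ for $j\ne i$. It tends to $p_t$ as $\eta\to0$. For small $\eta$, it therefore satisfies every row except $(t,i)$, lies in term $t$, and has $\gamma_1(z_{ti})>0$. By Fact 8, some point of $P$ with $\gamma_1>0$ lies in all the sets $\mathrm{conv}(F\cup\{z_{ti}\})$. The system is thus irreducible.

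(b) Let $\Pi=\{\varphi=0\}$ be a hyperplane meeting every $Q_t$. The $Q_t$ are disjoint, so $n\ge2$. The set $\Pi\cap Q_t$ is nonempty and relatively open in $\Pi\cap\{\gamma_t=0\}$. Together with any point of $\Pi\cap Q_{t'}$, $t'\ne t$, it therefore affinely spans $\Pi$.

We can thus choose points $p_t\in\Pi\cap Q_t$ successively, each outside the affine hull of its predecessors for as long as that hull is not $\Pi$. If $k<n$, choose $n-k$ further points of $\Pi\cap Q_1$ in the same way. The resulting set $Z$ has $\max\{k,n\}$ points and affinely spans $\Pi$. Each $Z_t=Z\cap Q_t$ is affinely independent, and $r_t=n-|Z_t|$ is at least $1$.

The affine functions vanishing on $Z_t$ form a space of dimension $r_t+1$. Extend $\gamma_t,\varphi$ to a basis of this space by $\ell_{t1},\dots,\ell_{t,r_t-1}$, and put $\ell_{tr_t}=-\sum_{i<r_t}\ell_{ti}$. Scale the $\ell_{ti}$ so that $\gamma_t+\ell_{ti}>0$ on $Z\setminus Z_t$. For any $\eta>0$, take the system
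$$s_{ti}=\gamma_t+\ell_{ti}-\eta\varphi\ge0\qquad(t\in[k],\ i\in[r_t]). \tag{4}$$
It has $kn-\max\{k,n\}$ rows, and $Z_t\subseteq P_t$. Averaging over $i$ gives the identity
$$\eta\varphi=\gamma_t-\frac1{r_t}\sum_i s_{ti}, \tag{5}$$
so $\varphi\le0$ is valid for $H$.

Fix a row $(t,i)$. The functions $\gamma_t$, $\varphi$ and $\ell_{tj}$, $j\ne i$, are independent and vanish at $p_t$. Their linear parts are therefore independent, and we can choose a direction in which their slopes are $0$, $1$ and $\eta$, respectively. A short step from $p_t$ in this direction gives a point $z_{ti}$ with $\varphi>0$ that lies in term $t$ and satisfies every row except $(t,i)$.

The barycenter $p$ of $Z$ satisfies all rows strictly. Fact 8, with $F=\mathrm{conv}\,Z$, now shows that (4) is irreducible.

(c) Let $o$ be the common point and put $\varphi=1-\sum_t\gamma_t$. Each $Q_t$ is invariant under positive dilations centered at $o$, and $\sum_{t'}\gamma_{t'}$ is positive on it. So $\{\varphi=0\}$ is a hyperplane meeting every $Q_t$.

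Carry out the construction in (b). Since $\varphi(o)=1$, we may subtract multiples of $\varphi$ from the $\ell_{ti}$ before scaling them, so that they vanish at $o$. By (5), every point of $P$ satisfies $1-\varphi=\sum_t\gamma_t\ge k\eta\varphi$. Hence $\max_P\varphi<1$, while $\max_H\varphi=0$.

The point $\bar x=(1-\tau)o+\tau p$ has $\varphi(\bar x)=1-\tau$ and is interior to $\mathrm{conv}(Z\cup\{o\})$. So $o$ has an open neighborhood $U$ such that $\bar x\in\mathrm{conv}(Z\cup\{z\})$ for all $z\in U$. Choose $\rho\in(0,1)$ such that $q_t=o+\rho(p_t-o)$ lies in $U$ for all $t$. None of these choices depends on $\eta$.

Let $f_{ti}$ be a direction in which $\gamma_t$ and $\varphi$ have slope $0$ and each $\ell_{tj}$, $j\ne i$, has slope $1$. At $z=q_t+\eta f_{ti}$ we have $\gamma_t=0$, and $s_{tj}=\eta\rho>0$ for $j\ne i$. For $t'\ne t$, the value $s_{t'j}(z)$ tends to $\rho\,(\gamma_{t'}+\ell_{t'j})(p_t)>0$ as $\eta\to0$. For small $\eta$, the point $z$ therefore lies in $U$, lies in term $t$, and satisfies every row except $(t,i)$. So $\bar x\in H(I)$ for every proper subset $I$. $\square$

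We turn to the supports of individual cuts.

**Lemma 9.** *Let $\omega^*$ be a multiplier with supports $I_t$, and write its cut as $\varphi(x)=\alpha^*x-\beta^*\le0$. Suppose that, for each $t$,*

- *the functions $\gamma_t$ and $s_i$, $i\in I_t$, are linearly independent, and*
- *some $p_t\in P_t$ has $\varphi(p_t)=0$ and $s_i(p_t)>0$ for all $i\notin I_t$.*

*Then any multiplier with $\alpha x-\beta\equiv\theta\varphi(x)$, where $\theta\in\mathbb R$, equals $\theta\omega^*$.*

*Proof.* For such a multiplier,
$$\theta\varphi=v^t\gamma_t-\sum_iu^t_is_i-(\beta-\beta_t).$$
At $p_t$ the left side is zero and every summand on the right is nonpositive. So $\beta=\beta_t$, and $u^t$ is supported in $I_t$. The same holds for $\omega^*$, and independence gives the claim. $\square$

**Proposition 10.** *For sets $I_1,\dots,I_k\subseteq[m]$, the following are equivalent.*

*(a) Condition (2) holds for some positive integers $\delta_t$ with sum $n$.*

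*(b) For some system and disjunction in $\mathbb R^n$, the $I_t$ are the supports of a member of $\mathcal W$ whose cut is tight at affinely independent points $p_1\in P_1,\dots,p_k\in P_k$.*

*When these hold, the instance can be chosen so that $H$ is full-dimensional, the cut defines a facet, and its multiplier is unique.*

*Proof.* Assume (b). Complementary slackness gives $(p_t,-1)\in X_t^\perp$. We may include these $k$ independent vectors in the basis chosen in the proof of Theorem 2, which gives (a).

Assume (a). Identify $\mathbb R^n$ with $\{(y,\varphi)\in\mathbb R^n\times\mathbb R:\sum_jy_j=1\}$, and partition $[n]$ into blocks $B_t$ of sizes $\delta_t$. Let $G$ be an $m\times n$ matrix such that, for $j\in B_t$, the entry $G_{ij}$ is zero if $i\in I_t$ and positive otherwise.

Let $J\subseteq I_t$ be nonempty, and put $T=\{t':J\subseteq I_{t'}\}$. The rows in $J$ have nonzero entries in exactly $n-\sum_{t'\in T}\delta_{t'}$ columns, and by (2) this number is at least $|J|$. By Hall's theorem, the rows in $I_t$ have an $|I_t|\times|I_t|$ minor that is a nonzero polynomial in the positive entries. Choose these entries so that all $k$ such minors are nonzero.

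Put $s_i=\sum_jG_{ij}y_j$ and $\gamma_t=\varphi+\sum_{i\in I_t}s_i$. Then $\varphi\le0$ is the cut of the multiplier in which $v^t=1$ and $u^t$ is the incidence vector of $I_t$. For $j\in B_t$, the points $(e^j,0)$ and $(e^j,-1)$ lie in $P_t$, where $e^j$ is a unit vector. So $H$ is full-dimensional, and $\varphi\le0$ defines a facet.

Lemma 9, with $p_t=(e^j,0)$ for some $j\in B_t$, shows that the multiplier is unique. As $\varphi\le0$ is not valid for $P$, this multiplier belongs to $\mathcal W$ by Theorem 2. $\square$

Inequalities of the form (2), and their connection with Hall's theorem and intersections of generic subspaces, are familiar in coding theory; see Brakensiek, Gopi and Makam [9].

## 5 The Case of Infinitely Many Terms

Let $S$ be as in Theorem 5, and note that $S$ is closed. A nonempty finite family of convex subsets of an affine space $E$ is *critical in $E$* if it has no common point in $S$, but has a common point in $S\cap E$ once any one member is removed.

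**Lemma 11.** *If a family of $r$ sets is critical in $E$, then $h(S)\ge r+n-\dim E$.*

*Proof.* This is clear if $E=\mathbb R^n$. Otherwise choose $w\in S\setminus E$. Replace each member $G$ by $\mathrm{conv}(G\cup\{w\})$, and add $E$ as a new member. Since $\mathrm{conv}(G\cup\{w\})\cap E=G$, the new family has no common point in $S$. Removing $E$ leaves the common point $w$, and removing another member leaves the same common point as before. We thus have $r+1$ sets that are critical in $\mathrm{aff}(E\cup\{w\})$, and the lemma follows by induction. $\square$

Taking $E$ to be a point of $S$ and the family to be $\{\emptyset\}$ gives $h(S)\ge n+1$.

The next proof begins by enlarging the constraints, a device used by Bell [7]. Here the quantity maximized is a dimension.

**Lemma 12.** *Let $G_1,\dots,G_r$ be polytopes containing a point $\bar x$. Put $D=S\cap\bigcap_jG_j$ and $D_i=S\cap\bigcap_{j\ne i}G_j$. If $\bar x\notin\mathrm{conv}\,D$ and $\bar x\in\mathrm{conv}\,D_i$ for every $i$, then $r\le h(S)-n$.*

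*Proof.* We may assume $r\ge1$. Replace the $G_i$ by polytopes containing them, keeping $\bar x\notin\mathrm{conv}\,D$, so that $E=\mathrm{aff}(D\cup\{\bar x\})$ has the largest possible dimension. The hypotheses still hold. We claim that
$$\bar x\in\mathrm{conv}(D_i\cap E)\qquad\text{for every }i. \tag{6}$$

Fix $i$. For $\tau\ge0$, consider the compact set $K_\tau=D_i\cap(G_i+[-\tau,\tau]^n)$. By Carathéodory's theorem and compactness, there is a least $\tau^*$ with $\bar x\in\mathrm{conv}\,K_{\tau^*}$. It is positive because $K_0=D$. For $\tau<\tau^*$, the maximality of $\dim E$ gives $K_\tau\subseteq E$.

Suppose that there is a point $w\in K_{\tau^*}\setminus E$, and put $G_i'=\mathrm{conv}(G_i\cup\{w\})$. Every point of $G_i'$ other than $w$ is at $\ell_\infty$-distance less than $\tau^*$ from $G_i$. Hence
$$D_i\cap G_i'\subseteq\{w\}\cup\bigcup_{\tau<\tau^*}K_\tau .$$
A convex combination of such points that equals $\bar x$ cannot involve $w$, since $\bar x$ and all the other points lie in $E$. It would therefore place $\bar x$ in $\mathrm{conv}\,K_\tau$ for some $\tau<\tau^*$, which is impossible. So replacing $G_i$ by $G'_i$ keeps $\bar x\notin\mathrm{conv}\,D$ and increases $\dim E$, a contradiction. Thus $K_{\tau^*}\subseteq E$, and (6) follows.

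The set $D$ is nonempty. Otherwise $E=\{\bar x\}$, and (6) would give $\bar x\in S$ and hence $\bar x\in D$. Let $e=\dim E$, which is then at least $1$.

Since $S$ is locally polyhedral, $\mathrm{conv}\,D$ is a polytope with vertices in $D$. Either it has dimension $e$ and $\bar x$ violates one of its facets, or it has dimension $e-1$ and $\bar x$ lies outside its affine hull. In both cases there is an affine function $\varphi$ on $E$ that is positive at $\bar x$, nonpositive on $D$, and zero at affinely independent points $x^1,\dots,x^e\in D$. By (6), there are points $z^i\in D_i\cap E$ with $\varphi(z^i)>0$.

Choose affine functions $\lambda_1,\dots,\lambda_e$ on $E$ with sum $1$ such that $\lambda_j(x^l)=0$ for $l\ne j$. Put
$$F_j=\{x\in E:\lambda_j(x)\le M\varphi(x)\},$$
where $M>0$ is so large that every $F_j$ contains every $z^i$.

Consider the $r+e$ sets $G_i\cap E$ and $F_j$. A common point of the $F_j$ satisfies $eM\varphi\ge1$, so it is not in $D$. Hence the family has no common point in $S$. Removing $G_i\cap E$ leaves the common point $z^i$, and removing $F_j$ leaves the common point $x^j$. The family is therefore critical in $E$, and Lemma 11 gives $h(S)\ge r+n$. $\square$

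*Proof of Theorem 5.* Let $\bar x\notin\mathrm{conv}(P\cap S)$. If $\bar x\notin P$, one row excludes it, and $1\le h(S)-n$. So let $\bar x\in P$.

For each integer $R\ge\|\bar x\|_\infty$, put $G_i=[-R,R]^n\cap\{a_ix\le b_i\}$, and take a minimal set $I$ with $\bar x\notin\mathrm{conv}(S\cap\bigcap_{i\in I}G_i)$. Lemma 12 gives $|I|\le h(S)-n$. Some set $I$ occurs for infinitely many $R$. A convex combination involves only finitely many points, so $\bar x\notin\mathrm{conv}(P(I)\cap S)$ for this $I$.

For tightness, write the points of $\mathbb Z^p\times\mathbb R^q$ as $(z,y)$. Assign a $q$-dimensional simplex $\Delta_z$ to each $z\in\{0,1\}^p$ by
$$\Delta_z=\begin{cases}\mathrm{conv}\{0,e^1,\dots,e^q\}&\text{if }z=0,\\ \mathrm{conv}\{0,e^q,e^q+e^1,\dots,e^q+e^{q-1}\}&\text{if }z\text{ is a unit vector},\\ \Delta_0+e^q&\text{otherwise.}\end{cases}$$
Let $V$ be the set of the $2^p(q+1)$ vertices of the simplices $\{z\}\times\Delta_z$. Those with $y_q=0$ form an affinely independent set $V_0$ of $n$ points, and the others have $y_q>0$. Let $Ax\le b$ be the union of inequality descriptions of the polytopes $\mathrm{conv}(V\setminus\{w\})$, $w\in V\setminus V_0$.

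The set $S\cap\mathrm{conv}\,V$ is the union of the simplices $\{z\}\times\Delta_z$, and each of them is a face of $\mathrm{conv}\,V$. A point of $P\cap S$ therefore has barycentric coordinate zero at each vertex of its simplex outside $V_0$. So $y_q=0$ on $P\cap S$.

Each row holds on $V_0$ and is violated by at most one point of $V\setminus V_0$. A subsystem with fewer than $2^p(q+1)-n$ rows thus holds on $V_0\cup\{w\}$ for some $w\in V\setminus V_0$. By Fact 8, a single point with $y_q>0$ lies in all the sets $\mathrm{conv}(V_0\cup\{w\})$. $\square$

## 6 Separation and Aggregation

Throughout this section the sets $P_t$ are nonempty. The tableau cuts of Júdice, Sherali, Ribeiro and Faustino [13] for complementarity constraints, and those of [14] for cardinality constraints, separate a vertex of $P$ by means of one basis. The next bound interpolates between this situation and the general one.

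**Proposition 13.** *Let $\bar x\in P\setminus H$ lie in the relative interior of a $j$-dimensional face of $P$. Then $\bar x$ violates a cut from $\mathcal W$ that uses at most $n+(k-2)j$ rows. For $k\le j\le n$, this bound cannot be lowered.*

*Proof.* Choose a set $B$ of $n-j$ linearly independent rows that are tight at $\bar x$. The space
$$E=\{y\in\mathbb R^{n+1}:(a_i,b_i)y=0\text{ for }i\in B\}$$
has dimension $j+1$ and contains $\bar y=(\bar x,-1)$. Let $Y_t$ consist of the restrictions to $E$ of $(0,1)$ and of the rows of $(A,b)$ and $(C^t,d^t)$. By Theorem 2, Lemma 7 applies at $\bar y$.

By Fact 6, the resulting families have at most $(k-1)(j+1)+1$ members in total. Each contains a row of $(C^t,d^t)$, since the other members of $Y_t$ are nonpositive at $\bar y$. So at most $(k-1)j$ rows of $A$ occur.

Read in $\mathbb R^{n+1}$, the $k$ combinations agree on $E$, so they differ by linear combinations of the augmented rows in $B$. We can make them equal by adding nonnegative multiples of those rows to each, and this does not change their value at $\bar y$. We obtain a violated cut that uses a set $I$ of at most $(n-j)+(k-1)j$ rows. Now apply Theorem 2 to the subsystem $I$.

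For tightness, take system (4) for an irredundant disjunction of $k$ halfspaces in $\mathbb R^j$. It has $(k-1)j$ rows, and its irreducibility is witnessed by an interior point $\bar x$ with $\varphi(\bar x)>0$. Add variables $y_1,\dots,y_{n-j}\ge0$. In the disjunction only, replace $\gamma_1$ by $\gamma_1+\sum_ly_l$ and $\gamma_2$ by $\gamma_2-\sum_ly_l$.

By (5), the inequality $\eta\varphi\le\sum_ly_l$ is valid, so $(\bar x,0)\notin H$. If a row of (4) is dropped, $(\bar x,0)$ enters the hull by irreducibility. If $y_l\ge0$ is dropped, the line through $(\bar x,0)$ in the direction of $y_l$ meets terms 1 and 2 on opposite sides of this point. So all $n+(k-2)j$ rows are needed. $\square$

One can also count aggregated equations in place of rows. For a matrix $\Lambda$ with $m$ columns, consider the relaxation
$$\Lambda(Ax+s-b)=0,\qquad s\ge0,\qquad \bigvee_t\,(C^tx\le d^t). \tag{7}$$
Let $H_\Lambda$ be the set of points $x$ such that $(x,b-Ax)$ lies in the closed convex hull of the solutions of (7). Dash, Dey and Günlük [10] showed that three equations suffice for crooked cross cuts, which have four terms. By [11], two equations do not suffice.

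**Proposition 14.** *$H$ is the intersection of the sets $H_\Lambda$ over all $\Lambda$ of rank at most $k-1$. For every disjunction as in Theorem 4(b), there is a system with nonempty terms for which rank at most $k-2$ does not suffice.*

*Proof.* Clearly $H\subseteq H_\Lambda\subseteq P$. Given a multiplier, let $\Lambda$ have the rows $u^t-u^k$, $t<k$. We call the rank of this matrix the *rank* of the multiplier. On the solutions of (7), the quantity $v^tC^tx+u^t(b-s)$ is independent of $t$, and on term $t$ it is at most $\beta_t$. So $v^kC^kx+u^k(b-s)\le\beta$ is valid for (7). Substituting $s=b-Ax$ gives the cut (1), and the first claim follows from Theorem 2.

Conversely, suppose that $\hat x\notin H_\Lambda$. Take an inequality $\pi x+\sigma s\le\pi_0$ that is valid for (7) and violated by $(\hat x,b-A\hat x)$. Farkas' lemma gives vectors $\mu^t$ and $u^t,v^t\ge0$ with
$$\pi=\mu^t\Lambda A+v^tC^t,\qquad\sigma=\mu^t\Lambda-u^t,\qquad\pi_0\ge\mu^t\Lambda b+v^td^t .$$
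Then $(u^t,v^t)_t$ is a multiplier with $\alpha=\pi-\sigma A$ and $\beta\le\pi_0-\sigma b$. Its cut is violated by $\hat x$, and its rank is at most that of $\Lambda$.

Now take system (4), and let $\omega^*$ be the multiplier for $\varphi\le0$ given by (5). Its supports are nonempty and disjoint, so it has rank $k-1$. It also satisfies the hypotheses of Lemma 9, because the $r_t+1$ functions $\gamma_t,s_{t1},\dots,s_{tr_t}$ span the affine functions vanishing on $Z_t$.

Choose points $x^\nu$ with $\varphi(x^\nu)>0$ that converge to the barycenter $p$ of $Z$. If rank $k-2$ sufficed, each $x^\nu$ would violate the cut of a multiplier of norm one and rank at most $k-2$. A subsequence of these converges to a multiplier $\omega$ of norm one and rank at most $k-2$, with $\alpha p\ge\beta$. The cut of $\omega$ is valid on $Z$, so it is tight at every point of $Z$. Hence $\alpha x-\beta$ is a multiple of $\varphi$. By Lemma 9, $\omega$ is a nonzero multiple of $\omega^*$ and has rank $k-1$, a contradiction. $\square$
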